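# Optimal functional indices for the censored peak of a Gaussian curve

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- We ask which indices a functional index model should use when the response is the peak of the explanatory curve, possibly right-censored by an independent variable. For Gaussian curves we study the principal components weighted by the law of the time of an uncensored peak. Suppose that the covariance is Hölder continuous with non-degenerate increments and, under censoring, that constants belong to the Cameron–Martin space. Then these components minimize the prediction error up to a logarithmic factor, for one index or any number of them, and the logarithm cannot be removed. For curves with stationary increments, spectral density of order $|u|^{-2\alpha-1}$, a smooth mean and some uncensored interior peaks, the logarithm disappears and the least error of $k$ arbitrary indices has order $k^{-2\alpha}$. In this class, that error is equivalent to the tail sum of the weighted eigenvalues if and only if $\alpha\ge2$, and the weighted components are then asymptotically optimal with constant one. An almost complete rate is given for their empirical version.

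**Key-Words:**

- *Censored data; Functional principal components; Functional single-index model; Gaussian process; Location of the maximum.*

**AMS Subject Classification:**

- 62R10, 62H25, 60G15, 62N01.

## 1. Introduction

Many methods of functional data analysis begin by replacing a curve with a few numbers; see Ferraty and Vieu [12]. The single functional index model of Ferraty *et al.* [11] keeps one scalar product. Aït-Saïdi *et al.* [1] selected it by cross-validation, and Chen *et al.* [7] allowed several indices. The conditional density was treated by Attaoui *et al.* [3], and censored responses by Kadiri *et al.* [14] and Attaoui *et al.* [2].

Our question comes from the data example of [14]. The covariate there is the electricity demand curve of one day, and the response is the maximum of that same curve, censored at a fixed level. The index is taken to be the first principal component, and the conditional mode is judged by its mean squared prediction error. A maximum is generally not a function of one scalar product, so some error remains however large the sample. How large is this error, and which index makes it smallest?

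Gradients give an upper bound. The matrix of their second moments goes back to Samarov [23] and underlies the active subspaces of Constantine *et al.* [9]. Zahm *et al.* [26] bounded the error of an index model with Gaussian input by a Poincaré inequality and minimized the bound. They also showed that the minimizer of the bound can be the worst choice of indices. The indices studied below are this construction applied to the censored peak. What has to be proved is that no others do much better.

Lower bounds for the variance of a Gaussian maximum were given by Ding *et al.* [10] and Giessing [13]; see also Chatterjee [6]. The bound in [13] involves the smallest marginal variance, which may vanish after conditioning on indices. Li and Muirhead [16] studied the best linear approximation of the maximum, which is the integral of the process against the law of its maximizer. For Brownian motion, Ritter [21] found the optimal order of error in global optimization from fixed point evaluations; see also Wasilkowski [25]. We know of no matching lower bound for the peak that allows arbitrary linear functionals and an arbitrary link.

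The main contribution of this work is to prove such lower bounds for Gaussian curves. Section 2 reverses the Poincaré bound up to a sharp logarithm, under hypotheses (H1)–(H3) below. Section 3 removes the logarithm for a class that includes fractional Brownian and Matérn curves with a smooth mean. Section 4 determines when, in that class, the bound is asymptotically exact. Estimation of the indices and two examples are in Section 5, and the lemmas are proved in Section 6.

### 1.1. The functional index framework

Let $X=m+Z$ be a random curve on $[0,1]$, where $m$ is continuous and $Z$ is a centered continuous Gaussian process. Let $C$ be a censoring variable with values in $(-\infty,+\infty]$, and put
$$T=\max_{[0,1]}X,\qquad Y=\min(T,C),\qquad \delta=\mathbf 1_{\{T<C\}}.$$
Under our hypotheses the maximum is almost surely attained at a single point $\tau$ ([15], Lemma 2.6). The *peak measure* is
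$$\mu(\cdot)=\mathbb P(\tau\in\cdot\,,\ T<C).$$

Let $\mathbb H$ be a separable Hilbert space of centered jointly Gaussian variables containing every $Z(t)$, with covariance $(\cdot,\cdot)$ and norm $\|\cdot\|$. We write $z_t$ for $Z(t)$ regarded as a vector of $\mathbb H$. The letter $V$ denotes a finite-dimensional subspace of $\mathbb H$, and $Q_V$ is the projection on $V^\perp$. Set $R_V(t)=Z(t)-\mathbb E[Z(t)\mid V]$, $\sigma_V(t)=\|Q_Vz_t\|$ and
$$\mathcal E(V)=\mathbb E\operatorname{Var}(Y\mid V,C),\qquad \Lambda(V)=\int\sigma_V^2\,d\mu .$$
The least error of a model with $k$ indices is
$$\mathcal E_k=\inf_{\theta_1,\dots,\theta_k\in L^2[0,1]}\mathcal E\big(\operatorname{span}\{\langle Z,\theta_1\rangle,\dots,\langle Z,\theta_k\rangle\}\big).\tag{1.1}$$
For a fixed censoring level, $\mathcal E_1$ is the least mean squared error over all indices and all links. In general, it bounds from below the error of every single-index predictor trained on an independent sample, the kernel conditional mode included.

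Let $\Gamma$ be the covariance function of $X$. Denote by $\lambda_1\ge\lambda_2\ge\dots$ and $\psi_1,\psi_2,\dots$ its eigenvalues and eigenfunctions **in $L^2(\mu)$**, and put
$$\Lambda_k=\sum_{j>k}\lambda_j,\qquad V_k^*=\operatorname{span}\Big\{\int Z\psi_j\,d\mu:\ j\le k\Big\}.$$
We call the variables $\int Z\psi_j\,d\mu$ the *peak-weighted components*. For $\lambda_j>0$ they are eigenvectors of $S=\int z_t\otimes z_t\,\mu(dt)$, whose nonzero eigenvalues are those of $\Gamma$. Since $\Lambda(V)=\operatorname{tr}(Q_VS)$,
$$\min_{\dim V\le k}\Lambda(V)=\Lambda(V_k^*)=\Lambda_k.\tag{1.2}$$
The variables $\langle Z,\theta\rangle$ are dense in the closed span of the $z_t$, $t\in[0,1]$. Hence $\Lambda_k$ is also the infimum of $\Lambda$ over the spaces in (1.1).

The letters $c$ and $K$ denote positive constants that may change from line to line. We use two standard facts; see [4].

First, realize $\mathbb H$ on $\mathbb R^{\mathbb N}$. The *shift by* $\zeta\in\mathbb H$ adds $(\xi,\zeta)$ to every $\xi\in\mathbb H$ and leaves $C$ unchanged. Thus it adds $t\mapsto(z_t,\zeta)$ to $X$. By the Cameron–Martin formula it preserves null sets, and if it maps an event $F$ into $F'$, then
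$$\mathbb P(F,\ \zeta\le w)\le e^{w+\|\zeta\|^2/2}\,\mathbb P(F').\tag{1.3}$$

Second, let $W$ be a centered continuous Gaussian process on an interval of length at most $x$, with $\|W(t)\|\le K_0$ and $\|W(t)-W(s)\|\le K_0|t-s|^\gamma$. By the theorems of Kolmogorov and Fernique, its Hölder norm of order $\gamma/2$, supremum included, satisfies
$$\mathbb E\exp|W|_{\gamma/2}\le K(K_0,\gamma,x).\tag{1.4}$$

## 2. The error of a functional index

We need the following hypotheses.

**(H1)** For some $B\ge1$ and $\gamma\in(0,1]$, and all $s\ne t$,
$$\|z_t\|\le B,\qquad 0<\|z_t-z_s\|\le B|t-s|^\gamma .$$

**(H2)** $C$ is independent of $\mathbb H$, and $\mathbb P(T=C)=0$.

**(H3)** Either $C=\infty$, or there is $\eta\in\mathbb H$ with $\|\eta\|\le B$ and $(z_t,\eta)=1$ for all $t\in[0,1]$.

**• Comments on the hypotheses**

The mean is any continuous function, and (H1) allows curves interpolated from hourly readings. Hypothesis (H3) holds, for $B$ large enough, if the curve contains an independent Gaussian level. It cannot be dropped from Theorem 2.1. Indeed, for $X(t)=(2t-1)\xi$ with $\xi$ standard normal, $V=\{0\}$ and a small constant $C>0$, one has $\Lambda(V)\asymp C$ and $\mathcal E(V)\le KC^3$.

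**Theorem 2.1.** *Under (H1)–(H3) there is $c>0$, depending only on $B$ and $\gamma$, such that for every $V$*
$$\frac{c\,\Lambda(V)}{\log(eB^2/\Lambda(V))}\le\mathcal E(V)\le\Lambda(V).\tag{2.1}$$
*Consequently, for every $k\ge1$, both $\mathcal E_k$ and $\mathcal E(V_k^*)$ lie between $c\Lambda_k/\log(eB^2/\Lambda_k)$ and $\Lambda_k$.*

The left side of (2.1) is read as $0$ if $\Lambda(V)=0$. Example 5.1 shows that the logarithm is needed.

The proof uses two lemmas. The first is a form of the classical variance bounds of Poincaré and Cacoullos [5]. The second builds on Nazarov's estimate for the facets of a polyhedron [18, 8].

**Lemma 2.1.** *Assume (H1)–(H2), and let $D=\delta\,Q_Vz_\tau$ and $\bar D=\mathbb E[D\mid V,C]$. Then*
$$\tfrac12\,\mathbb E\|D-\bar D\|^2\le\Lambda(V)-\mathcal E(V)\le\mathbb E\|D-\bar D\|^2 .$$

**Lemma 2.2.** *Assume (H1)–(H2). Let $J\subset[0,1]$ be a closed interval, measurable with respect to $V$. Cut it into $N\ge2$ equal closed pieces, and let $\omega$ be the largest oscillation of $R_V$ on a piece. Put $\widehat Y=\mathbb E[Y\mid V,C]$ and $L=2\sqrt{\log N}$. For $s>0$ and $\varepsilon=s/(6L)$,*
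$$\mathbb P\big(\sigma_V(\tau)\ge s,\ T\le C-2\varepsilon\big)\le4\,\mathbb P(|Y-\widehat Y|\ge\varepsilon)+\frac2N+\mathbb P(\omega>\varepsilon)+\mathbb P(\tau\notin J).$$

**Proof of Theorem 2.1:** The upper bound follows from Lemma 2.1.

For the lower bound, take $J=[0,1]$ and $0<s\le B$. The shift by $\zeta=-2\varepsilon\eta$ lowers the curve by $2\varepsilon$ and does not move $\tau$. Apply (1.3) with $w=L\|\zeta\|\le B^2/3$. Since $\mathbb P(\zeta>w)\le N^{-2}$,
$$\mathbb P(\sigma_V(\tau)\ge s,\ T<C)\le K\,\mathbb P(\sigma_V(\tau)\ge s,\ T\le C-2\varepsilon)+N^{-2}.$$
This is trivially true when $C=\infty$. By (1.4), $\mathbb P(\omega>\varepsilon)\le KLN^{-\gamma/2}/s$. Using Lemma 2.2 and integrating against $2s\,ds$ on $(0,B]$, we get
$$\Lambda(V)\le K\big(L^2\mathcal E(V)+N^{-1}+LN^{-\gamma/2}\big)\le K_1\big(\mathcal E(V)\log N+N^{-\gamma/4}\big).$$
The least $N\ge2$ with $K_1N^{-\gamma/4}\le\Lambda(V)/2$ gives (2.1). The last assertion follows from (1.2), because $x/\log(eB^2/x)$ increases on $(0,B^2]$. □

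## 3. Rate of convergence in the number of indices

We now drop (H3) and specify the regularity $\alpha>0$ of the curve. Put $r=\lceil\alpha\rceil+1$ and $\gamma=\min(\alpha,1)/2$.

**(A1)** $Z$ extends to a process on $\mathbb R$, with all $z_t\in\mathbb H$, such that
$$\|z_t-z_s\|^2=\int_{\mathbb R}|e^{iut}-e^{ius}|^2f(u)\,du .$$
Here $f$ is even, $\int_{-1}^1u^2f(u)\,du<\infty$, $f(u)\ge c(1+|u|)^{-2\alpha-1}$ for all $u$, and $f(u)\le K|u|^{-2\alpha-1}$ for $|u|\ge1$.

**(A2)** The mean $m$ is $r$ times continuously differentiable, and $\mathbb P(0<\tau<1,\ T<C)>0$.

**Remark 3.1.** Assumption (A1) implies (H1). It covers fractional Brownian motion with Hurst index $\alpha$, the Ornstein–Uhlenbeck process, and Matérn processes of any smoothness. From now on constants may depend on the model, but not on $V$, $k$ or the scale $h$.

**Theorem 3.1.** *Under (H2), (A1) and (A2), every $V$ of dimension at most $k$ satisfies $\mathcal E(V)\ge ck^{-2\alpha}$, and*
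$$\mathcal E_k\asymp\mathcal E(V_k^*)\asymp\Lambda_k\asymp k^{-2\alpha}.$$

The logarithm in (2.1) comes from the number $N$ of pieces that compete for the maximum. To keep $N$ bounded, we show that distant points rarely compete. Define the gap
$$G(h)=T-\max\{X(t):\ t\in[0,1],\ |t-\tau|\ge h\},$$
with $G(h)=\infty$ if there is no such $t$.

**Proposition 3.1.** *Under (A1) there is $K$, depending only on $f$, such that for every continuous mean,*
$$\mathbb P(G(h)\le\varepsilon)\le K\varepsilon h^{-\alpha},\qquad \varepsilon>0,\quad 0<h\le1 .$$

Ota [20] bounds the mean squared diameter of the set of near-maximizers of a general Gaussian process. For fractional Brownian motion, a bound of order $\varepsilon$ on that quantity in the canonical metric gives $\varepsilon h^{-2\alpha}$ by Markov's inequality, which is too large for our purpose. The local structure of rough fractional Brownian motion at its maximum is studied by Mönch [17].

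For $0<h\le1$ we use the following notation.

- The *cells* are $I_i=[(i-1)h,ih]$, $1\le i\le\lceil1/h\rceil$. Given variables $U_i$, we write $U_\tau=\max\{U_i:\tau\in I_i\}$.
- A *grid space of mesh $h$* is the span of the $z_t$ with $t\in(t_0+h\mathbb Z)\cap[-rh,1+rh]$, for some $t_0$. Its dimension is at most $1/h+2r+1$.
- $A(h)=1+\sup\{\rho^\alpha\varepsilon^{-1}\,\mathbb P(G(\rho)\le\varepsilon):\ h\le\rho\le1,\ \varepsilon>0\}$.

A *residual at scale $h$* is a continuous process $R$ on $[0,1]$, with $R(t)\in\mathbb H$, which is independent of $X-R$ and satisfies
$$\|R(t)\|\le K_0h^\alpha,\qquad\|R(t)-R(s)\|\le K_0h^\alpha(|t-s|/h)^\gamma.\tag{3.1}$$
We then denote by $\hat\tau$ the leftmost maximizer of $X-R$, so that
$$T-X(\hat\tau)\le R(\tau)-R(\hat\tau).\tag{3.2}$$

**Lemma 3.1.** *Assume (A1).*

*(i) If $V$ contains a grid space of mesh $h$, then $R_V$ is a residual at scale $h$, with $K_0$ depending only on $f$. The bound on $\sigma_V(t)$ uses only the nodes within distance $rh$ of $t$.*

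*(ii) There is a linear map $b\mapsto\eta_b$ from $C_c^r(\mathbb R)$ to $\mathbb H$ such that $(\eta_b,z_t-z_s)=b(t)-b(s)$. For fixed $b$ and $b_i=b(\cdot/h-i)$,*
$$\Big\|\sum_i a_i\eta_{b_i}\Big\|\le K_b\,h^{-\alpha}\Big(\sum_i a_i^2\Big)^{1/2}.$$

**Lemma 3.2.** *Assume (A1), and let $R$ be a residual at scale $h$. Then*
$$\mathbb P(|\tau-\hat\tau|\ge xh)\le KA(h)\,x^{-\alpha/2},\qquad x\ge1 .$$
*If each $U_i\ge0$ is independent of $\hat\tau$ and $\mathbb Ee^{U_i}\le K_1$, then $\mathbb EU_\tau\le K(1+\log A(h))$. The constants depend only on $\alpha$, $K_0$ and $K_1$.*

**Lemma 3.3.** *Under (H2), (A1) and (A2), the law of $\tau$ is absolutely continuous on $(0,1)$, and $\Lambda_k\asymp k^{-2\alpha}$.*

Lemma 3.1 and the eigenvalue order in Lemma 3.3 are of a classical kind; see [22]. We include proofs for completeness.

**Proof of Proposition 3.1:** We bound $A(h)$ in terms of its own logarithm. Subtracting $Z(-1)$ from $Z$ changes neither $\tau$ nor $G$, so assume $Z(-1)=0$.

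Fix $\ell\in\{1,2,3\}$, and let $J_i$ be the $\ell$-th closed third of $I_i$. Choose smooth functions $b_i=b(\cdot/h-i)$ with values in $[0,1]$, equal to $1$ on $J_i$ and to $0$ at distance at least $h/3$ from $J_i$. Put $\eta_i=\eta_{b_i}$ and $U_i=h^\alpha|\eta_i|$.

Fix $i$ such that $J_i$ meets $[0,1]$, and condition on $\eta_i^\perp$. Then
$$X=X^0+\xi\,b_i/\|\eta_i\|,$$
where $X^0$ is fixed and $\xi=\eta_i/\|\eta_i\|$ is standard normal. Since $b_i$ is maximal on $J_i$, the event $\{\tau\in J_i\}$ is, up to a null set, a half-line $\{\xi\ge x_0\}$. On this half-line
$$G(h)\ge\max_{J_i}X-\max_{\{b_i=0\}}X\ge0,$$
the maxima being taken within $[0,1]$. If $b_i$ has no zero in $[0,1]$, then $G(h)=\infty$ there. Otherwise the middle term is affine in $\xi$ with slope $1/\|\eta_i\|$, so $G(h)\le\varepsilon$ forces $x_0\le\xi\le x_0+\varepsilon\|\eta_i\|$. With $\varphi$ the normal density, this has probability at most
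$$\varepsilon\|\eta_i\|\,\varphi(x_0^+)=\varepsilon\|\eta_i\|\,\mathbb E[\xi^+;\ \xi\ge x_0].$$
Remove the conditioning and sum over the disjoint intervals $J_i$:
$$\mathbb P\Big(G(h)\le\varepsilon,\ \tau\in\bigcup_iJ_i\Big)\le\varepsilon\sum_i\mathbb E\big[|\eta_i|;\ \tau\in J_i\big]\le\varepsilon h^{-\alpha}\,\mathbb EU_\tau.\tag{3.3}$$

Lemma 3.1(ii) gives $\mathbb Ee^{U_i}\le K$. In particular $\mathbb EU_\tau\le K/h$, so summing (3.3) over $\ell$ shows that $A(h)<\infty$ for every $h$.

For fixed $\ell$, all the $b_i$ vanish on one grid of mesh $h$. Hence the $\eta_i$ are independent of the corresponding grid space. By Lemmas 3.1(i) and 3.2, $\mathbb EU_\tau\le K(1+\log A(h))$. Insert this in (3.3), sum over $\ell$, and apply the result at every scale $\rho\ge h$. Since $A$ is nonincreasing,
$$A(h)\le K(1+\log A(h)).$$
As $A(h)$ is finite, it is bounded by a constant depending only on $f$. □

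From now on we use Lemma 3.2 with $A(h)$ replaced by a constant.

**Proof of Theorem 3.1:** By Lemmas 2.1 and 3.3, it suffices to prove the lower bound for $\mathcal E(V)$. By monotonicity we may take $k$ large.

Add to $V$ a grid space of mesh $h=1/k$. The resulting space $V'$ has dimension at most $3k$, and $\mathcal E(V)\ge\mathcal E(V')$. We have $\sigma_{V'}\le K_0h^\alpha$, whereas $\Lambda(V')\ge\Lambda_{3k}\ge ch^{2\alpha}$. So there are constants $c_1,q>0$ with
$$\mathbb P\big(\sigma_{V'}(\tau)\ge c_1h^\alpha,\ T<C\big)\ge4q .$$

Apply Lemma 2.2 to $V'$, with $s=c_1h^\alpha$ and $J=[\hat\tau-xh,\hat\tau+xh]\cap[0,1]$. By Lemma 3.2 we can fix $x$ so that $\mathbb P(\tau\notin J)\le q$. By (3.1) and (1.4), $\mathbb E\omega\le K_xh^\alpha N^{-\gamma/2}$, so we can then fix $N$ so that $2/N+\mathbb P(\omega>\varepsilon)\le q$.

Now $\varepsilon$ is a fixed multiple of $h^\alpha$, and $\mathbb P(C-2\varepsilon<T<C)\le q$ for large $k$. It follows that $4\mathbb P(|Y-\widehat Y|\ge\varepsilon)\ge q$. Hence $\mathcal E(V')\ge q\varepsilon^2/4\ge ck^{-2\alpha}$. □

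## 4. Exact asymptotic optimality

**Theorem 4.1.** *Assume (H2), (A1) and (A2), and let $k\to\infty$.*

*(i) If $\alpha\ge2$, then*
$$\mathcal E_k\sim\mathcal E(V_k^*)\sim\inf_{\dim V\le k}\mathcal E(V)\sim\Lambda_k .$$

*(ii) If $\alpha<2$, then $\limsup\mathcal E_k/\Lambda_k<1$ and $\limsup\mathcal E(V_k^*)/\Lambda_k<1$.*

For $\alpha<2$ we do not determine the exact constant, nor whether $V_k^*$ attains it. The threshold comes from comparing the sharpness of the peak with the size $h^\alpha$ of a residual, which the first two lemmas below do.

**Lemma 4.1.** *Under (A1) with $\alpha\ge2$, $G(h)/h^\alpha\to\infty$ almost surely as $h\to0$.*

**Lemma 4.2.** *Under (A1)–(A2) with $\alpha<2$,*
$$\mathbb E\Big[T-\min_{|t-\tau|\le2h}X(t);\ 2h\le\tau\le1-2h\Big]\le Kh^\alpha .$$

**Lemma 4.3.** *Under the assumptions of Theorem 4.1(ii), $\mathbb E\|D-\bar D\|^2\ge ck^{-2\alpha}$ for all large $k$ and all $V$ of dimension at most $k$.*

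**Proof of Theorem 4.1:** If $\alpha<2$, Lemmas 2.1 and 4.3 give $\mathcal E(V)\le\Lambda(V)-ck^{-2\alpha}$ whenever $\dim V\le k$ and $k$ is large. Part (ii) follows from (1.2) and Lemma 3.3.

Let $\alpha\ge2$, let $V'$ contain a grid space of mesh $h$, and put $R=R_{V'}$. The following limits are taken as $h\to0$ and are uniform in $V'$.

Fix $x>1$. On the event $\{h/x\le|\tau-\hat\tau|<xh\}$, inequality (3.2) gives
$$G(h/x)\le2\sup_{|t-\hat\tau|\le xh}|R(t)|.$$
The right side is $O_{\mathbb P}(h^\alpha)$ by (1.4), so the probability of this event tends to $0$ by Lemma 4.1. Together with Lemma 3.2, this shows that $|\tau-\hat\tau|/h\to0$ in probability.

Let $\hat\delta$ be the indicator of $\{\max(X-R)<C\}$. Applying (1.4) on each cell gives $\mathbb E\sup|R|\le Kh^\alpha\log(2/h)$. Hence $\mathbb P(\hat\delta\ne\delta)\to0$ by (H2). The vector $\hat\delta\,Q_{V'}z_{\hat\tau}$ is a function of $(V',C)$, so Lemma 2.1 and (3.1) give
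$$\Lambda(V')-\mathcal E(V')\le\mathbb E\big\|\delta\,Q_{V'}z_\tau-\hat\delta\,Q_{V'}z_{\hat\tau}\big\|^2=o(h^{2\alpha}).\tag{4.1}$$

Now fix $\kappa\in(0,1)$ and let $\dim V\le k$. Obtain $V'$ by adding a grid space of mesh $1/\lceil\kappa k\rceil$, so that $\dim V'\le k+2\kappa k$ for large $k$. Since $k\lambda_k\le2\Lambda_{\lfloor k/2\rfloor}\le Kk^{-2\alpha}$,
$$\mathcal E(V)\ge\mathcal E(V')\ge\Lambda_k-(K\kappa+o(1))\,k^{-2\alpha}.$$
As $\kappa$ is arbitrary and $\Lambda_k\asymp k^{-2\alpha}$, part (i) follows. □

Ordinary principal components depend on the covariance alone. The next result shows that no such choice of indices shares property (i) for all smooth means.

**Corollary 4.1.** *Assume (A1) with $\alpha>2$, and let $C=\infty$. Let $(V_k)$ be any fixed sequence with $\dim V_k\le k$. For every $M$ there is a mean $m(t)=-a(t-v)^2$ such that*
$$\limsup_{k\to\infty}\ \mathcal E(V_k)/\mathcal E(V_k^*)\ge M .$$

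**Proof of Corollary 4.1:** The paths of $Z$ are twice continuously differentiable. For large $a$, the event $\{\sup|Z'|+\sup|Z''|\le a/10\}$ has probability at least $1/2$. On this event, for $v\in[1/4,3/4]$, the peak is interior and solves $v=\tau-Z'(\tau)/(2a)$. So (A2) holds. By a change of variable, the average of the peak measures $\mu_v$ over $v\in[1/4,3/4]$ dominates half of Lebesgue measure on $[1/3,2/3]$.

Let $V_k'$ be $V_k$ enlarged by a grid space of mesh $1/k$. The eigenvalue lower bound in Lemma 3.3 holds for any measure with a nonzero absolutely continuous part, as its proof shows. Therefore the average over $v$ of $k^{2\alpha}\int\sigma_{V_k'}^2\,d\mu_v$ is at least some $c>0$ independent of $a$. These quantities are uniformly bounded. By Fatou's lemma and (4.1), some $v$ satisfies $\limsup k^{2\alpha}\mathcal E(V_k)\ge c/2$.

On the other hand, use $k/2$ nodes for a grid covering $[0,1]$ and $k/2$ for a grid covering $[v-\rho,v+\rho]$. Lemma 3.1(i) gives, for large $k$,
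$$k^{2\alpha}\Lambda_k\le K\big(\rho^{2\alpha}+\mathbb P(|\tau-v|>\rho)\big)\le K\big(\rho^{2\alpha}+\mathbb P(2\sup|Z|\ge a\rho^2)\big),$$
with $K$ depending only on $f$. Take $\rho$ small and then $a$ large. □

## 5. Estimation and examples

### 5.1. Estimating the indices from a sample

Let $(X_i,Y_i,\delta_i)_{i\le n}$ be independent copies of $(X,Y,\delta)$, with peak times $\tau_i$ and empirical covariance $\widehat\Gamma$. Let $\hat\mu$ put mass $\delta_i/n$ at $\tau_i$. Let $\hat\psi_1,\dots,\hat\psi_k$ be leading orthonormal eigenfunctions of $\widehat\Gamma$ in $L^2(\hat\mu)$, or a basis of that space if its dimension is smaller than $k$. The estimated indices of a new curve $x$ are
$$\frac1n\sum_{i=1}^n\delta_i\,\hat\psi_j(\tau_i)\,x(\tau_i),\qquad j\le k .$$
This is ordinary principal component analysis of the curves, read only at the uncensored peak times. It needs no bandwidth and no estimate of the censoring law.

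Write $\widehat V_k$ for the corresponding subspace of $\mathbb H$. As usual, $W_n=\mathcal O_{a.co.}(u_n)$ means that $\sum_n\mathbb P(|W_n|>Ku_n)<\infty$ for some $K$.

**Theorem 5.1.** *Under (H1)–(H2),*
$$\sup_{k\ge1}\frac{\Lambda(\widehat V_k)-\Lambda_k}{\sqrt k}=\mathcal O_{a.co.}\Big(\sqrt{\frac{\log n}n}\Big).$$
*If also (A1)–(A2) hold, $k=k_n\to\infty$ and $k^{4\alpha+1}\log n/n\to0$, then almost surely $\mathcal E(\widehat V_k)\asymp\mathcal E_k$, and $\mathcal E(\widehat V_k)\sim\mathcal E_k$ when $\alpha\ge2$.*

The theorem concerns the choice of indices. The error of estimating the link is not included.

**Proof of Theorem 5.1:** Define $\widehat S$ and $\widehat\Lambda(V)$ as $S$ and $\Lambda(V)$, with $\hat\mu$ in place of $\mu$. Let $\widehat\Pi$ be the projection of $L^2(\hat\mu)$ on the $\hat\psi_j$. The values of $\widehat\Pi Z$ belong to $\widehat V_k$, so $\widehat\Lambda(\widehat V_k)\le\operatorname{tr}((I-\widehat\Pi)\Gamma)$, the trace being taken in $L^2(\hat\mu)$.

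Now $\widehat\Pi$ maximizes $\operatorname{tr}(\Pi\widehat\Gamma)$ among projections of rank at most $k$, and these have Hilbert–Schmidt norm at most $\sqrt k$. With (1.2) for $\hat\mu$, this gives $\widehat\Lambda(\widehat V_k)\le\widehat\Lambda(V_k^*)+2\sqrt k\,\sup|\widehat\Gamma-\Gamma|$. Consequently
$$\Lambda(\widehat V_k)-\Lambda_k\le2\sqrt k\,\big(\|\widehat S-S\|_{HS}+\sup|\widehat\Gamma-\Gamma|\big).$$

The operator $\widehat S$ averages independent operators of norm at most $B^2$. So $\mathbb E\|\widehat S-S\|_{HS}\le B^2/\sqrt n$, and the bounded differences inequality gives the stated order for the first term.

Bernstein's inequality gives that order for $\widehat\Gamma-\Gamma$ on a grid of mesh $n^{-6/\gamma}$. By (1.4), the Hölder norm of order $\gamma/2$ of $\widehat\Gamma-\Gamma$ has bounded expectation. It thus exceeds $n^2$ with summable probability, and otherwise the error off the grid is $O(1/n)$.

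The last assertions follow from Lemma 2.1 and Theorems 3.1 and 4.1. □

### 5.2. Two examples with a single index

In both examples $C=\infty$, the variables $\xi_1,\xi_2$ are independent and standard normal, and $a\to\infty$.

**Example 5.1 (the logarithm is needed).** Put $p=\mathbb P(\xi_1>a)$, $\beta=\sqrt{p/2}$ and $X(t)=\beta\xi_2+t(\xi_1-a)$. Then (H1) holds with $B=2$ and $\gamma=1$. We have $T=\beta\xi_2+(\xi_1-a)^+$ and, in the basis $(\xi_1,\xi_2)$,
$$S=p\begin{pmatrix}1&\beta\\ \beta&1/2\end{pmatrix}.$$
So $\Lambda_1\sim p/2$, and $V_1^*$ tends to the line of $\xi_1$. By Lemma 2.1,
$$\mathcal E(V_1^*)\ge\|\mathbb ED\|^2=\|Q_{V_1^*}(p\xi_1+\beta\xi_2)\|^2\sim p/2 .$$
The index $\xi_2$ gives $\mathcal E_1\le\mathbb E[((\xi_1-a)^+)^2]\le2p/a^2$, and $a^2\sim2\log(1/p)$. Hence both $\Lambda_1/\mathcal E_1$ and $\mathcal E(V_1^*)/\mathcal E_1$ reach the order $\log(1/\Lambda_1)$ allowed by Theorem 2.1.

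**Example 5.2 (the first principal component can be useless).** Let
$$X(t)=\xi_2+4\xi_1(t-\tfrac12)-a|t-\tfrac12| .$$
The ordinary eigenvalues are $4/3$ and $1$, so the first principal component is $\xi_1$. Since $T=\xi_2+\frac12(4|\xi_1|-a)^+$, its error equals $1$, while $\operatorname{Var}T\to1$. In contrast,
$$\mathcal E(V_1^*)\le\Lambda(\mathbb R\xi_2)=4\,\mathbb P(4|\xi_1|>a)\to0 .$$

## 6. Proofs of technical lemmas

**Proof of Lemma 2.1:** Condition on $(V,C)$ and work in the Gaussian space $V^\perp$. Approximate $T$ by maxima over increasing finite sets with dense union. Their maximizers converge to $\tau$, and $T\ne C$ almost surely. Since the Malliavin derivative is a closed operator, $Y$ has derivative $D$.

Let $y_q$ be the squared norm of the component of $Y$ in the $q$-th Wiener chaos. By [19], Section 1.2, we have conditionally
$$\operatorname{Var}Y=\sum_{q\ge1}y_q,\qquad\mathbb E\|D\|^2=\sum_{q\ge1}q\,y_q,\qquad\|\bar D\|^2=y_1 .$$
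Unconditionally $\mathbb E\|D\|^2=\Lambda(V)$. Thus $\Lambda(V)-\mathcal E(V)=\mathbb E\sum_{q\ge2}(q-1)y_q$ and $\mathbb E\|D-\bar D\|^2=\mathbb E\sum_{q\ge2}q\,y_q$. Finally, $q/2\le q-1\le q$ for $q\ge2$. □

**Proof of Lemma 2.2:** Let $M$ be the maximum of at most $N$ jointly Gaussian variables $W_i$, with means $m_i$ and standard deviations $s_i\ge s$. Put $\bar F(y)=\mathbb P(M>y)$. We first show that
$$\bar F(y-3\varepsilon)\le e\bar F(y)+2/N.\tag{6.1}$$

By adding a vanishing independent noise, we may assume that the covariance is nonsingular. The density of $M$ at $y$ is $\sum_i s_i^{-1}\varphi(u_i)q_i$, where
$$u_i=(y-m_i)/s_i,\qquad q_i=\mathbb P(W_j\le y\ \text{for all } j\ne i\mid W_i=y).$$
In standard Gaussian coordinates, $\{M\le y\}$ is a convex polyhedron. Following [18], consider the exterior points whose nearest point in the polyhedron lies in the relative interior of the $i$-th facet. These sets are disjoint and have probabilities $\bar\Phi(u_i)q_i$, where $\bar\Phi$ is the normal tail. Hence $\sum_i\bar\Phi(u_i)q_i\le\bar F(y)$.

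For $u\le L$ we have $\varphi(u)\le(1+u^+)\bar\Phi(u)\le2L\bar\Phi(u)$, and for $u>L$ we have $\varphi(u)\le\varphi(L)$. So
$$-\bar F'\le(2L/s)\big(\bar F+N\varphi(L)\big).$$
Gronwall's inequality over a length $3\varepsilon=s/(2L)$ gives (6.1), since $eN\varphi(L)\le2/N$.

Now condition on $(V,C)$. In each piece of $J$ that meets $\{\sigma_V\ge s\}$, choose $t_i$ maximizing $X-R_V$ over the intersection. If there is no such piece, there is nothing to prove. Let $M=\max_iX(t_i)$, so that $M\le T$. On the event
$$F=\{\sigma_V(\tau)\ge s,\ T\le C-2\varepsilon,\ \tau\in J,\ \omega\le\varepsilon\}$$
we have $Y=T\le M+\varepsilon$.

If $\widehat Y\ge C-\varepsilon$, then $F$ implies $|Y-\widehat Y|\ge\varepsilon$. If $\widehat Y<C-\varepsilon$, then $F$ implies $|Y-\widehat Y|\ge\varepsilon$ or $M>\widehat Y-2\varepsilon$. In this case (6.1) gives
$$\bar F(\widehat Y-2\varepsilon)\le e\,\bar F(\widehat Y+\varepsilon)+2/N\le e\,\mathbb P(Y\ge\widehat Y+\varepsilon)+2/N .$$
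In both cases $\mathbb P(F)\le4\mathbb P(|Y-\widehat Y|\ge\varepsilon)+2/N$. Remove the conditioning. □

**Proof of Lemma 3.1:** By (A1), whenever $\sum_ja_j=0$,
$$\Big\|\sum_ja_jz_{t_j}\Big\|^2=\int\Big|\sum_ja_je^{iut_j}\Big|^2f(u)\,du.\tag{6.2}$$

(i) On a grid interval $[x,x+h]$, let $\Pi$ be Lagrange interpolation at $x,x+h,\dots,x+(r-1)h$. Then $R_V(t)=Q_V(Z(t)-\Pi Z(t))$. Let $e_u$ be the interpolation error of $t\mapsto e^{iut}$. For $s,t$ in the interval,
$$|e_u(t)-e_u(s)|\le\begin{cases}K|uh|^r\,|t-s|/h,&|u|h\le1,\\ K\min(1,|u||t-s|)\le K(|u||t-s|)^\gamma,&|u|h>1.\end{cases}$$
The first bound is Taylor's formula. The second holds because the Lagrange polynomials are bounded by $K$ and their derivatives by $K/h$. Moreover,
$$\int_{|u|\le1/h}|uh|^{2r}f\le Kh^{2\alpha},\qquad\int_{|u|>1/h}|u|^{2\gamma}f\le Kh^{2\alpha-2\gamma}.$$
So (6.2) gives the increment bound in (3.1) on each grid interval. Since $R_V$ vanishes at the nodes, both bounds of (3.1) follow for all $s,t$.

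(ii) If $\sum a_j=0$, then Fourier inversion, the Cauchy–Schwarz inequality and (6.2) give
$$\Big|\sum a_jb(t_j)\Big|^2\le K\Big(\int|\hat b|^2/f\Big)\Big\|\sum a_jz_{t_j}\Big\|^2 .$$
The Riesz theorem provides $\eta_b$ in the closed span of the increments. Since $1/f(u)\le Kh^{-2\alpha-1}(1+|hu|^{2r})$,
$$\|\eta_b\|^2\le Kh^{-2\alpha-1}\int\big(b^2+h^{2r}(b^{(r)})^2\big).$$
For the function $\sum a_ib_i$, the last integral is at most $K_bh\sum a_i^2$, because the supports have bounded overlap. □

**Proof of Lemma 3.2:** Let $W_j=h^{-\alpha}\sup\{|R(t)|:|t-\hat\tau|\le2^{j+1}h\}$ for $j\ge0$. Since $R$ is independent of $\hat\tau$, applying (1.4) on each cell gives $\mathbb Ee^{W_j}\le K2^j$. Thus
$$\mathbb P\big(W_j>(\alpha+1)(j+1)\big)\le K2^{-j\alpha}.$$
By (3.2), the event $\{2^jh\le|\tau-\hat\tau|<2^{j+1}h\}$ implies $G(2^jh)\le2h^\alpha W_j$. Its probability is therefore at most $KA(h)(j+1)2^{-j\alpha}$. Summation proves the first claim. Integrating this tail bound, capped at $1$, gives
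$$\mathbb E\log(3+|\tau-\hat\tau|/h)\le K(1+\log A(h)).$$

Put $w_j=(2+|j-\hat\tau/h|)^{-2}$. If $\tau\in I_i$, then
$$U_i\le\log\sum_jw_je^{U_j}+2\log(3+|\tau-\hat\tau|/h).$$
By independence, $\mathbb E\sum_jw_je^{U_j}\le K_1\mathbb E\sum_jw_j\le K$. Jensen's inequality completes the proof. □

**Proof of Lemma 3.3:** For absolute continuity we slide the window, an idea used by Samorodnitsky and Shen [24]. Extend $m$ to an element of $C_c^r(\mathbb R)$. The shift by $\eta_m$ adds $m$ and a constant to the curve, so we may assume $m=0$ for this part.

Let $0<a<1/2$, let $E\subset[a,1-a]$ be a Borel set, and let $\tau'$ be the maximizer on $[0,1-a]$. For $0\le v\le a$, if $\tau\in E$ then $\tau$ is also the maximizer on $[v,v+1-a]$. By stationarity of increments, $\mathbb P(\tau\in E)\le\mathbb P(\tau'+v\in E)$. Averaging over $v$ gives $\mathbb P(\tau\in E)\le|E|/a$.

The upper bound for $\Lambda_k$ follows from (1.2) and Lemma 3.1(i).

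For the lower bound we use only that $\mu$ has a nonzero absolutely continuous part, which now follows from (A2). Thus $\mu\ge p(t)\,dt$ with $0\le p\le1$ and $\int p>0$. Fix a nonzero smooth $b$ supported in $(-1,0)$, with $0\le b\le1$, and let $h=1/n$. As $n\to\infty$,
$$\sum_{i=1}^n\int b_i^2\,p\longrightarrow\int b^2\int p>0,$$
and each term is at most $h$. So for large $n$ at least $cn$ indices satisfy $\int b_i^2\,d\mu\ge ch$.

Consider the combinations $\eta=\sum a_i\eta_{b_i}$ over these indices that are orthogonal to $z_0$. They form a space of dimension at least $cn-1$. On this space $(\eta,z_t)=\sum a_ib_i(t)$, so by Lemma 3.1(ii)
$$(S\eta,\eta)=\int\Big(\sum a_ib_i\Big)^2d\mu\ge ch\sum a_i^2\ge ch^{2\alpha+1}\|\eta\|^2 .$$
The min-max principle gives $\lambda_j\ge cj^{-2\alpha-1}$. □

**Proof of Lemma 4.1:** Take $b\in C_c^\infty(\mathbb R)$ with $b(t)=t$ on $[0,1]$, and condition on $\eta_b^\perp$. Up to an additive constant, $X(t)=X^0(t)+vt$, where $v$ is a non-degenerate normal variable.

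Let $\Psi(v)=\max_t(X^0(t)+vt)$, with leftmost maximizer $\tau(v)$. The function $\tau(\cdot)$ is nondecreasing and $\Psi$ is a primitive of it. So for almost every $v$ the derivative $\tau'(v)$ is finite, and
$$\Psi(v+w)=\Psi(v)+w\tau(v)+\tfrac12\tau'(v)w^2+o(w^2).$$
Also $\Psi(v+w)\ge X^0(t)+(v+w)t$ for all $t$. Take $w=\pm xh$, with the sign of $t-\tau(v)$. This gives
$$\liminf_{h\to0}G(h)/h^2\ge x-\tfrac12\tau'(v)x^2\qquad\text{for every }x>0.\tag{6.3}$$
The lower limit is thus positive, which settles the case $\alpha>2$.

Let $\alpha=2$. By (6.3) it suffices to show that $\tau'=0$ almost everywhere. The values of $\tau(\cdot)$ lie in the set $E$ where $X$ touches its least concave majorant $\check X$, and $E$ does not depend on $v$. A monotone function whose range is Lebesgue null has zero derivative almost everywhere. So it is enough to prove that $|E|=0$ almost surely.

Write $\Delta_hX(t)=X(t+h)+X(t-h)-2X(t)$. By (6.2), $\operatorname{Var}\Delta_hX(t)\ge ch^4\log(1/h)$. Hence, for each $x$, the expected length of $\{t:|\Delta_hX(t)|\le xh^2\}$ tends to $0$.

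On $E\cap(E-h)\cap(E+h)$, whose length tends to $|E|$, we have $\Delta_hX=\Delta_h\check X$. Moreover $\Delta_h\check X/h^2$ has a finite limit $\check X''$ almost everywhere. By Fatou's lemma, $\{t\in E:|\check X''(t)|<x\}$ is almost surely null. Let $x\to\infty$. □

**Proof of Lemma 4.2:** If $2h\le\tau\le1-2h$ and $|v|\le2h$, then $X(\tau-v)\le T$, so
$$T-X(\tau+v)\le|\Delta_vX(\tau)| .$$

Choose $n$ with $2^{-n-1}<h\le2^{-n}$. Only increments of $X$ matter here. After adding a random constant, the spectral representation gives a decomposition into independent processes
$$Z=Z_-+Z_0+\dots+Z_n .$$
The process $Z_-$ carries the frequencies $|u|<1$ and satisfies $\mathbb E\sup_{[0,1]}|Z_-''|<\infty$. For $j<n$, $Z_j$ is stationary with spectral density $f\mathbf 1_{\{2^j\le|u|<2^{j+1}\}}$. The process $Z_n$ is stationary with spectral density $f\mathbf 1_{\{|u|\ge2^n\}}$.

By (A1), each $Z_j$ is a residual at scale $2^{-j}$, and for $j<n$ the process $4^{-j}Z_j''$ also satisfies (3.1) at that scale. Apply Lemma 3.2 with $R=Z_j$. Take for $U_i$ the supremum of $2^{j(\alpha-2)}|Z_j''|$, or of $2^{n\alpha}|Z_n|$ if $j=n$, over the points within $2^{1-j}$ of the $i$-th cell. By (1.4) and Proposition 3.1,
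$$\mathbb E\sup_{|t-\tau|\le2h}|Z_j''(t)|\le K2^{j(2-\alpha)}\quad(j<n),\qquad\mathbb E\sup_{|t-\tau|\le2h}|Z_n(t)|\le Kh^\alpha .$$
Since $m''$ is bounded, the expectation in the lemma is at most
$$Kh^2\Big(1+\sum_{j<n}2^{j(2-\alpha)}\Big)+Kh^\alpha\le Kh^\alpha .\qquad\square$$

**Proof of Lemma 4.3:** We construct shifts that move the peak to the next cell without changing $V$.

Let $q=\mathbb P(0<\tau<1,\ T<C)$. By Lemma 3.3, fix an integer $M$ such that $\mathbb P(\tau\in E)\le q/4$ for every $E\subset(0,1)$ of length at most $50/M$. Put $n=Mk$ and $h=1/n$. Fix a smooth $b$ supported in $(0,1)$, with $0\le b\le1=b(1/2)$. For $1\le i<n$, the function $b_i$ is supported in the interior $I_{i+1}^\circ$ and equals $1$ at $t_i=(i+\frac12)h$.

• *The shifts.* The vectors $a\in\mathbb R^{n-1}$ with $\sum a_j\eta_{b_j}\perp V+\mathbb Rz_0$ form a subspace of codimension at most $k+1$. Let $a^i$ be the projection of the $i$-th basis vector $e_i$ on this subspace. Then $\sum_i|e_i-a^i|^2\le k+1$. Call $i$ *good* if $|e_i-a^i|\le1/5$. At most $50k$ indices are not good, and their cells have total length at most $50/M$. Put
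$$\zeta_i=h^\alpha\sum_ja_j^i\eta_{b_j},\qquad g_i(t)=(\zeta_i,z_t)=h^\alpha\sum_ja^i_jb_j(t).$$
Then $\zeta_i\perp V$, and $\|\zeta_i\|\le K_2$ by Lemma 3.1(ii). For good $i$ we have $|g_i-h^\alpha b_i|\le h^\alpha/5$ everywhere.

• *The events.* Each $g_i$ vanishes on $h\mathbb Z$, so $\zeta_i$ is independent of the corresponding grid space. With $\zeta_n=0$, Lemma 3.2 gives $\mathbb E\max\{|\zeta_i|:\tau\in I_i\}\le K$. Define
$$F_i=\{\tau\in I_i^\circ,\ \ X(t_i)\ge T-wh^\alpha,\ \ \zeta_i\le w,\ \ T<C-3wh^\alpha\}.$$
By the choice of $M$, Lemma 4.2 and Markov's inequality, there is a constant $w$ such that $\sum_{i\text{ good}}\mathbb P(F_i)\ge q/2$ for all large $k$.

• *The effect of a shift.* Let $i$ be good. On $F_i$, apply the shift by $2w\zeta_i$, which adds $2wg_i$ to $X$. The new value at $t_i$ is at least $T+\frac35wh^\alpha$. So the new maximizer $\tau'$ satisfies $g_i(\tau')\ge\frac3{10}h^\alpha$, which forces $\tau'\in I_{i+1}^\circ$. In contrast, $g_i(\tau)\le\frac15h^\alpha$. The new maximum is at most $T+\frac{12}5wh^\alpha<C$.

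Thus $(D,\zeta_i)=\delta g_i(\tau)$ increases by at least $h^\alpha/10$, while $\bar D$ does not change. The event
$$F=\{\|D-\bar D\|\ge h^\alpha/(20K_2)\}$$
therefore holds before or after the shift. Applying (1.3) to $F_i\setminus F$ gives
$$\mathbb P(F_i)\le\mathbb P(F,\ \tau\in I_i^\circ)+K\,\mathbb P(F,\ \tau\in I_{i+1}^\circ).$$
Summing over good $i$ yields $\mathbb P(F)\ge c$, and the lemma follows. □

## REFERENCES

[1] Aït-Saïdi, A., Ferraty, F., Kassa, R., Vieu, P. (2008). Cross-validated estimations in the single-functional index model. *Statistics*, **42**, 475–494.

[2] Attaoui, S., Bentata, B., Bouzebda, S., Laksaci, A. (2024). The strong consistency and asymptotic normality of the kernel estimator type in functional single index model in presence of censored data. *AIMS Math.*, **9**, 7340–7371.

[3] Attaoui, S., Laksaci, A., Ould-Saïd, E. (2011). A note on the conditional density estimate in the single functional index model. *Statist. Probab. Lett.*, **81**, 45–53.

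[4] Bogachev, V.I. (1998). *Gaussian Measures*. American Mathematical Society, Providence.

[5] Cacoullos, T. (1982). On upper and lower bounds for the variance of a function of a random variable. *Ann. Probab.*, **10**, 799–809.

[6] Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer, Cham.

[7] Chen, D., Hall, P., Müller, H.-G. (2011). Single and multiple index functional regression models with nonparametric link. *Ann. Statist.*, **39**, 1720–1747.

[8] Chernozhukov, V., Chetverikov, D., Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

[9] Constantine, P.G., Dow, E., Wang, Q. (2014). Active subspace methods in theory and practice: applications to kriging surfaces. *SIAM J. Sci. Comput.*, **36**, A1500–A1524.

[10] Ding, J., Eldan, R., Zhai, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Ann. Probab.*, **43**, 3468–3493.

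[11] Ferraty, F., Peuch, A., Vieu, P. (2003). Modèle à indice fonctionnel simple. *C. R. Acad. Sci. Paris*, **336**, 1025–1028.

[12] Ferraty, F., Vieu, P. (2006). *Nonparametric Functional Data Analysis: Theory and Practice*. Springer, New York.

[13] Giessing, A. (2023). Anti-concentration of suprema of Gaussian processes and Gaussian order statistics. arXiv:2310.12119.

[14] Kadiri, N., Meghnafi, M., Rabhi, A. (2022). Strong uniform consistency rates of conditional density estimation in the single functional index model for functional data under random censorship. *REVSTAT*, **20**, 2, 221–249.

[15] Kim, J., Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.*, **18**, 191–219.

[16] Li, J., Muirhead, S. (2026). The maximum of a strongly correlated Gaussian process. arXiv:2605.20700.

[17] Mönch, C. (2026). Local structure at the maximum and sharp persistence asymptotics of rough fractional Brownian motion. arXiv:2607.21374.

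[18] Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., **1807**, 169–187. Springer.

[19] Nualart, D. (2006). *The Malliavin Calculus and Related Topics* (2nd ed.). Springer, Berlin.

[20] Ota, H. (2026). Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233.

[21] Ritter, K. (1990). Approximation and optimization on the Wiener space. *J. Complexity*, **6**, 337–364.

[22] Ritter, K. (2000). *Average-Case Analysis of Numerical Problems*. Lecture Notes in Math., **1733**. Springer.

[23] Samarov, A.M. (1993). Exploring regression structure using nonparametric functional estimation. *J. Amer. Statist. Assoc.*, **88**, 836–847.

[24] Samorodnitsky, G., Shen, Y. (2013). Is the location of the supremum of a stationary process nearly uniformly distributed? *Ann. Probab.*, **41**, 3494–3517.

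[25] Wasilkowski, G.W. (1992). On average complexity of global optimization problems. *Math. Programming*, **57**, 313–324.

[26] Zahm, O., Constantine, P.G., Prieur, C., Marzouk, Y.M. (2020). Gradient-based dimension reduction of multivariate vector-valued functions. *SIAM J. Sci. Comput.*, **42**, A534–A558.
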